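# Case-deletion weights in the Bayesian linear model: A short proof of the moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Importance sampling from a full posterior to a case-deleted posterior is reliable only when the weights have enough moments. For the normal linear model, Epifani, MacEachern and Peruggia (2008) determined which moments exist through conditions on leverage, sample size and residuals. We give a short proof of their theorem in its full generality. The leverage and residual conditions merge into a single bound on the largest share of the sum of squares that the deleted cases can carry. That share is a squared matrix norm, and the theorem follows by comparing two integrals. The argument also gives the moment index of the weights in closed form and settles the boundary cases under the noninformative prior.

**AMS subject classifications:** Primary 62F15, 62J20.

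**Keywords and phrases:** Augmented hat matrix, importance sampling, influence, leverage, moment index.

## 1. Introduction

A sample from a posterior distribution can be reweighted to show what the analysis would have been without some of the observations. This saves a new simulation for every set of cases under study, but the weights may have very heavy tails. The usual central limit theorem for the reweighted averages requires a finite second moment (see [3]), and some measures of influence require more.

For the linear model, conditions for a finite variance after deletion of one case are obtained in [5]. The central result of [2], Theorem 3.1 there, treats any set of deleted cases and moments of general order. It covers every proper prior with full support on the regression coefficients, as well as the standard noninformative prior. More recently, the authors of [6] give a leverage criterion for single deletions that allows more covariates than observations. Their criterion assumes a known error variance and a normal prior, and so has no residual condition. The only proof of the general theorem that we know of is the original one.

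That proof completes the square in a possibly indefinite quadratic function of the coefficients. Two lemmas, using a matrix inversion formula twice, decide when the matrix of the quadratic is invertible and when it is positive definite. A further matrix expansion identifies the value at the stationary point, and the noninformative prior calls for a separate Gaussian integration.

In this article we dispense with all of these steps by studying a ratio in place of a difference. The quadratic has the form $S-rD$, where $S$ is a sum of squares over all cases, $D$ is the part due to the deleted cases, and $r$ is the order of the moment. What matters is whether $D/S$ can exceed $1/r$. This ratio is a Rayleigh quotient, so its supremum can be read off without locating any stationary point.

The matrix that appears is classical in regression diagnostics. Appending the response to the design matrix is the basis of the statistic in [1], and the hat matrix of the enlarged array is used in [4] to find influential subsets. From [2] we retain the inverse gamma kernel and the observation that a negative value of the quadratic forces divergence. Integrating out the variance first, as we do, also occurs at the end of the proof of Theorem 4.1 in [2]. Our contribution is to show that one eigenvalue of a block of the enlarged hat matrix controls the moments, and to base the proof on it.

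Section 2 fixes notation and lists the elementary facts that we use. Section 3 states the theorem and two further consequences of the argument, and Section 4 concludes. The proofs are in the appendix.

## 2. Notation and preliminary results

Let $s$ be the parameter and $\boldsymbol y=(y_1,\dots,y_n)^T$ the data, and let $\mathcal I$ be a set of $I\ge1$ cases to be deleted. Write $q(s)$ for prior times likelihood, with constant factors dropped, and $q_{\setminus\mathcal I}(s)$ for the same product without the cases in $\mathcal I$. The full posterior is $p=q/\int q$, and the case-deleted weight function is $w_{\setminus\mathcal I}=q_{\setminus\mathcal I}/q$. Its $r$th posterior moment is finite exactly when

$$m_r=\int w_{\setminus\mathcal I}^r(s)\,q(s)\,ds$$

is finite. As in [2], the *moment index* is $r^*=\sup\{r>0:m_r<\infty\}$.

We need two integrals from calculus. For real $a$ and $c$,

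$$\int_0^\infty t^{-a-1}e^{-c/(2t)}\,dt=\begin{cases}2^a\,\Gamma(a)\,c^{-a}&\text{if } a>0\text{ and }c>0,\\ \infty&\text{otherwise,}\end{cases}\tag{2.1}$$

as the substitution $t\mapsto1/t$ shows. For $a>0$ and $c\ge0$, polar coordinates give

$$\int_{\mathbb R^k}(c+\|\boldsymbol z\|^2)^{-a}\,d\boldsymbol z<\infty\quad\Longleftrightarrow\quad c>0\text{ and }2a>k.\tag{2.2}$$

We also need two facts about matrices. The squared operator norm $\sup_{\boldsymbol v\ne\boldsymbol 0}\|B\boldsymbol v\|^2/\|\boldsymbol v\|^2$ is the largest eigenvalue of $BB^T$. If $A$ is symmetric and $C$ is invertible, the smallest eigenvalues of $A$ and $C^TAC$ have the same sign, because the two quadratic forms take the same values on nonzero vectors.

## 3. A Bayesian linear model

Suppose that

$$\boldsymbol Y\mid\boldsymbol\theta,\sigma^2\sim N(X\boldsymbol\theta,\sigma^2\mathbf I),\tag{3.1}$$

where $\mathbf I$ is the identity matrix and $X$ is $n\times k$, of rank $k$, with rows $\boldsymbol x_i^T$. Two priors for $s=(\boldsymbol\theta,\sigma^2)$ are considered.

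(*i*) The parameters $\boldsymbol\theta$ and $\sigma^2$ are independent. The density $\pi_1$ of $\boldsymbol\theta$ is proper and has support $\mathbb R^k$. The variance is $IG(\alpha,\beta)$ with $\alpha,\beta>0$, so that its density is proportional to $(\sigma^2)^{-\alpha-1}\exp\{-1/(\beta\sigma^2)\}$.

(*ii*) The prior is noninformative: $\pi(\boldsymbol\theta,\sigma^2)\propto1/\sigma^2$.

Put $H=X(X^TX)^{-1}X^T$, $\boldsymbol e=(\mathbf I-H)\boldsymbol y$ and $\mathrm{RSS}=\|\boldsymbol e\|^2$. Under prior (*ii*) a posterior exists only if $\mathrm{RSS}>0$ (see Remark A.1), and this is understood throughout. Let $H_{\mathcal I}$ and $\boldsymbol e_{\mathcal I}$ be the principal submatrix and the subvector indexed by $\mathcal I$, and let $\lambda_1\le\dots\le\lambda_I$ be the eigenvalues of $H_{\mathcal I}$. When none of them equals $1/r$, define

$$\mathrm{RSS}^*_{\setminus\mathcal I}(r)=\mathrm{RSS}-r\,\boldsymbol e_{\mathcal I}^T(\mathbf I-rH_{\mathcal I})^{-1}\boldsymbol e_{\mathcal I}.$$

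**Theorem 3.1** (Epifani, MacEachern and Peruggia [2])**.** *In model (3.1), let $r>0$ be such that no $\lambda_i$ equals $1/r$. The $r$th posterior moment of $w_{\setminus\mathcal I}$ is finite if (a), (b) and (c) below all hold. It is infinite if any of (a′), (b′) and (c′) holds.*

| | Prior (*i*) | Prior (*ii*) |
|---|---|---|
| (a) | $\lambda_I<1/r$ | $\lambda_I<1/r$ |
| (b) | $n/2+\alpha>rI/2$ | $n>rI+k$ |
| (c) | $\mathrm{RSS}^*_{\setminus\mathcal I}(r)>-2/\beta$ | $\mathrm{RSS}^*_{\setminus\mathcal I}(r)>0$ |
| (a′) | $\lambda_I>1/r$ | $\lambda_I>1/r$ |
| (b′) | $n/2+\alpha\le rI/2$ | $n\le rI+k$ |
| (c′) | $\mathrm{RSS}^*_{\setminus\mathcal I}(r)<-2/\beta$ | $\mathrm{RSS}^*_{\setminus\mathcal I}(r)<0$ |

One proof serves for both priors. Set $\delta=2/\beta$ under prior (*i*), and set $\delta=\alpha=0$ and $\pi_1\equiv1$ under prior (*ii*). Define

$$R=\mathrm{RSS}+\delta>0,\qquad G=H_{\mathcal I}+\frac{\boldsymbol e_{\mathcal I}\boldsymbol e_{\mathcal I}^T}{R},\qquad \rho=\text{the largest eigenvalue of }G.\tag{3.2}$$

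The proof shows that (a) and (c) together say just that $r\rho<1$.

*Remark* 3.1. The matrix $G$ is the block indexed by $\mathcal I$ in the hat matrix of

$$\begin{pmatrix}X&\boldsymbol y\\ \boldsymbol 0^T&\sqrt\delta\end{pmatrix}.$$

For $\delta=0$ it is a block of the matrix used in [4]. The scale of the prior on $\sigma^2$ enters as one extra row. This interpretation is not needed in the proof.

In [2] the moment index is computed from separate cut-offs for the leverage and residual conditions, the latter being defined implicitly. The first corollary makes the index explicit. Neither corollary places any restriction on the $\lambda_i$.

**Corollary 3.1.** *With $1/0=\infty$, the moment index is $r^*=\min\{1/\rho,\,(n+2\alpha)/I\}$ under prior (i) and $r^*=\min\{1/\rho,\,(n-k)/I\}$ under prior (ii). For a single deleted case $i$, $\rho=H_{ii}+e_i^2/R$.*

The second corollary decides the cases that Theorem 3.1 leaves open for the noninformative prior.

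**Corollary 3.2.** *Under prior (ii), the $r$th posterior moment of $w_{\setminus\mathcal I}$, $r>0$, is finite if and only if $r\rho<1$ and $n>rI+k$.*

## 4. Conclusions

The number $\rho$ is the supremum, over the regression coefficients, of the fraction of the sum of squares carried by the deleted cases. When $r\rho<1$, the $r$th power of the weight cancels at most a fixed fraction of the exponent in the posterior, and only the sample size can obstruct integrability. When $r\rho>1$, it reverses the sign of that exponent on an open set. High leverage and large residuals are two ways of making $\rho$ large. In practice, a set of cases can be screened for all moments at once by computing one eigenvalue of an $I\times I$ matrix.

# APPENDIX

### *Proof of Theorem 3.1*

Put $a=\alpha+(n-rI)/2$ and

$$S(\boldsymbol\theta)=\|\boldsymbol y-X\boldsymbol\theta\|^2+\delta,\qquad D(\boldsymbol\theta)=\sum_{i\in\mathcal I}(y_i-\boldsymbol x_i^T\boldsymbol\theta)^2.$$

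Then $q=(\sigma^2)^{-n/2-\alpha-1}e^{-S/(2\sigma^2)}\pi_1(\boldsymbol\theta)$ and $w_{\setminus\mathcal I}=(\sigma^2)^{I/2}e^{D/(2\sigma^2)}$.

**Step 1: $\sup_{\boldsymbol\theta}D/S=\rho$.** Let the columns of $U$ be an orthonormal basis of the column space of $X$, so that $UU^T=H$ and $U^T\boldsymbol e=\boldsymbol 0$. Then $\boldsymbol y-X\boldsymbol\theta=U\boldsymbol z+\boldsymbol e$, where $\boldsymbol z=U^T(\boldsymbol y-X\boldsymbol\theta)$ is an invertible affine function of $\boldsymbol\theta$. Let $\boldsymbol v=(\boldsymbol z^T,\sqrt R)^T$, and let $B$ consist of the rows of $[\,U,\ \boldsymbol e/\sqrt R\,]$ indexed by $\mathcal I$. We have

$$S=\|\boldsymbol z\|^2+R=\|\boldsymbol v\|^2,\qquad D=\|B\boldsymbol v\|^2,\qquad BB^T=G.\tag{A.1}$$

Rescaling $\boldsymbol v$ does not change $\|B\boldsymbol v\|^2/\|\boldsymbol v\|^2$, and the nonzero multiples of the vectors $(\boldsymbol z^T,\sqrt R)^T$ are dense in $\mathbb R^{k+1}$. Hence $\sup D/S$ is the squared operator norm of $B$, which is $\rho$.

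**Step 2: $m_r$ is finite if $r\rho<1$ and (b) holds, and infinite if $r\rho>1$ or (b′) holds.** Integrate over $\sigma^2$ first, using Tonelli's theorem and (2.1). If $a\le0$, then (b′) holds and $m_r=\infty$, as claimed. If $a>0$, then

$$m_r=2^a\,\Gamma(a)\int(S-rD)^{-a}\,\pi_1(\boldsymbol\theta)\,d\boldsymbol\theta,\tag{A.2}$$

where the power is read as $\infty$ wherever $S-rD\le0$.

If $r\rho>1$, the open set $\{S-rD<0\}$ is nonempty by Step 1. It has positive mass under $\pi_1$, so $m_r=\infty$.

For the other two claims, note that $\int S^{-a}\pi_1\,d\boldsymbol\theta$ is finite exactly when (b) holds. Indeed, under prior (*i*), condition (b) reads $a>0$ and the integral is at most $R^{-a}$. Under prior (*ii*), condition (b) reads $2a>k$, and (2.2) applies to $S=R+\|\boldsymbol z\|^2$. Now Step 1 gives

$$(1-r\rho)\,S\ \le\ S-rD\ \le\ S.$$

In (A.2), the left inequality yields $m_r<\infty$ when $r\rho<1$ and (b) holds. The right inequality yields $m_r=\infty$ when (b′) holds.

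**Step 3: the leverage and residual conditions.** By hypothesis, either (a) or (a′) holds. Under (a′), definition (3.2) gives $r\rho\ge r\lambda_I>1$. Under (a), the matrix $M=\mathbf I-rH_{\mathcal I}$ is positive definite, and

$$\mathbf I-rG=M^{1/2}(\mathbf I-\boldsymbol u\boldsymbol u^T)M^{1/2},\qquad\text{where }\boldsymbol u=\sqrt{r/R}\;M^{-1/2}\boldsymbol e_{\mathcal I}.$$

Comparing smallest eigenvalues, we see that $1-r\rho$ has the sign of

$$1-\|\boldsymbol u\|^2=\big(\mathrm{RSS}^*_{\setminus\mathcal I}(r)+\delta\big)/R.$$

Thus (a) and (c) together give $r\rho<1$, while each of (a′) and (c′) gives $r\rho>1$. Step 2 now proves the theorem. □

*Remark* A.1. Nothing is lost by taking $\mathrm{RSS}>0$ under prior (*ii*). If $\mathrm{RSS}=0$, then $S-rD\le S=\|\boldsymbol z\|^2$, and (2.1) and (2.2) give $m_r=\infty$ for every $r\ge0$. In particular $\int q=m_0=\infty$, so there is no posterior distribution.

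### *Proof of Corollary 3.1*

Steps 1 and 2 do not use the assumption $\lambda_i\ne1/r$. They show that $m_r$ is finite for every positive $r$ below the stated minimum and infinite for every $r$ above it. When $I=1$, the matrix $G$ is the scalar $H_{ii}+e_i^2/R$. □

### *Proof of Corollary 3.2*

In view of Step 2, it remains to show that $m_r=\infty$ when $r\rho=1$ and $a>0$. By (A.1), $S-rD=\boldsymbol v^TN\boldsymbol v$, where $N=\mathbf I-rB^TB$ is positive semidefinite and singular. Let $(\boldsymbol z_0^T,t)^T$ be a nonzero vector in its kernel.

If $t=0$, then $S-rD$ is constant along every line in the direction $\boldsymbol z_0$. The integrand of (A.2) is positive, so its integral along each such line is infinite, and $m_r=\infty$.

If $t\ne0$, rescale the kernel vector so that $t=\sqrt R$. Subtracting it from $\boldsymbol v$ leaves $\boldsymbol v^TN\boldsymbol v$ unchanged, whence $S-rD\le\|\boldsymbol z-\boldsymbol z_0\|^2$. Then (A.2) is infinite by (2.2) with $c=0$. □
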